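# Single-World Causal Models and the Intractability of Bounds on Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the sharp bounds on the pure direct effect (PDE) under the FFRCISTG model, which assumes no independence between counterfactuals from different worlds. Robins and Richardson (2010) found these bounds in closed form for three binary variables. We show that no efficient method extends their result to general graphs, even approximately. For each rational $\varepsilon\in(0,1/2)$, it is EXP-complete to decide whether the sharp interval lies within $[-\varepsilon,\varepsilon]$ or contains $[0,1-\varepsilon]$. This holds for a vector exposure and a vector mediator, on graphs with no hidden variables on which Pearl's independent-errors model identifies the PDE. Every node is binary with at most three parents, and every entry of the conditional probability tables is at least $\varepsilon/1000$. It follows, with no unproved complexity assumption, that any deterministic polynomial-time method giving valid bounds reports an interval containing $[0,1-\varepsilon]$ on infinitely many inputs for which the model implies $|\mathrm{PDE}|\le\varepsilon$. The hardness persists for a single binary exposure acting through nearly deterministic components. Finally we give an example in which the PDE lies far outside the sharp bounds, although exponentially many subjects are needed to detect that the model is false.

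## 1 Introduction

An investigator who wishes to separate the direct from the indirect effect of an exposure has to decide what her causal graph means. She may read it as a non-parametric structural equation model with independent errors (NPSEM). On many graphs the pure direct effect (PDE) of Robins and Greenland (1992) is then given by the mediation formula of Pearl (2001), at the price of assumptions that no experiment on the variables of the graph can check. Alternatively she may adopt the Finest Fully Randomized Causally Interpretable Structured Tree Graph (FFRCISTG) model of Robins (1986). Its assumptions are testable in principle (Robins et al., 2020), but in general it only bounds the PDE.

Robins and Richardson (2010, Appendix C), hereafter R&R, derived the sharp bounds for a binary exposure, mediator and response. Tchetgen Tchetgen and Phiri (2014) gave bounds that allow a confounder affected by exposure, and Miles et al. (2015) allowed a mediator with many levels. One might hope to continue this work until the bounds, or a useful approximation to them, could be obtained for any graph without hidden variables.

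We show that this cannot be done efficiently. Distinguishing an interval of width nearly zero from one of width nearly one is complete for EXP, the class of problems solvable in exponential time. Since EXP is known to be larger than P, the resulting lower bound is unconditional. It is a worst-case bound, and our graphs have many mediators. However, they involve no unmeasured confounding and no failure of positivity, and the user of the NPSEM finds them trivial.

Several lower bounds are known for related problems. Zaffalon et al. (2023) prove that exact bounds in partially specified structural models are NP-hard to compute. Dörfler et al. (2024) and Bläser et al. (2025) obtain NEXP-completeness for satisfiability in counterfactual languages with summation, where the input may itself impose constraints on the counterfactuals. Boushehrian et al. (2026) give lower bounds on the complexity of sharp analytical bounds in the instrumental variable model. To our knowledge, no earlier result covers the approximation of bounds when the only inputs are a fully observed graph and its probability tables, and the only assumption is the FFRCISTG model.

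Our proof builds on two results. Fritz (2012) showed that Bell inequalities with binary settings and outcomes correspond to *no-signalling* kernels. On our graphs, the inequalities that bound the PDE are of this kind. Kalai et al. (2014) showed that proof systems sound against no-signalling provers capture EXP, a fact that Kalai et al. (2016) applied to the approximation of linear programs.

These results do not combine directly. A proof system asks whether some kernel makes acceptance likely. A bound on the PDE asks whether some kernel exceeds a given level at *every* point of a given set, and we must write down this set without knowing the provers' answers. We do so by masking the verifier's computation, adapting the secret-shared multiplication of Ishai et al. (2003), so that each step has a distribution known in advance.

The paper is organized as follows: Section 2 defines the models and states the lower bound; Section 3 relates the sharp bounds to no-signalling kernels; Section 4 proves the lower bound; Section 5 gives the example on refutation; Section 6 concludes.

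## 2 Graphical Causal Models and Bounds on the PDE

### 2.1 The FFRCISTG model and the NPSEM

Let $G$ be a directed acyclic graph (DAG) on binary variables $V=(V_1,\dots,V_M)$. Let $f(v)=\prod_m f(v_m\mid pa_m)$ be a positive density, specified by its conditional probability tables. Both models posit one-step-ahead counterfactuals $V_m(pa_m)$, from which the factual variables and all other counterfactuals are obtained by recursive substitution.

By Theorem 1 of R&R, a law for the counterfactuals obeys the FFRCISTG model and has factual density $f$ if and only if, for every $v\in\{0,1\}^M$,

$$
V_1(pa_1),\dots,V_M(pa_M)\text{ are mutually independent, with }V_m(pa_m)\sim f(\cdot\mid pa_m). \tag{1}
$$

Here every $pa_m$ is a sub-vector of the same $v$. For binary variables R&R's Minimal Counterfactual Model (MCM) coincides with the FFRCISTG model, so our results apply to it as well.

The NPSEM further requires the $M$ collections $\{V_m(pa_m):\text{all }pa_m\}$ to be mutually independent. We write $P_0$ for the law under which all one-step-ahead counterfactuals are independent, with the margins in (1). It belongs to both models.

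### 2.2 Mediation networks

Consider a factorial trial of $n$ drugs. Drug $X_i$ may affect an intermediate variable $Z_i$ and a side effect $L_i$. These act on the response $Y$ through further measured variables $W_j$, as in Figure 1.

```
X_i ───> Z_i ───┐
 │              ├───>  W_1, ..., W_s = Y        (i = 1, ..., n)
 └─────> L_i ───┘
```

*Figure 1: A mediation network.*

**Definition 1** *A $\delta$-mediation network is a pair $(G,f)$ with nodes $X=(X_1,\dots,X_n)$, $Z=(Z_1,\dots,Z_n)$, $L=(L_1,\dots,L_n)$ and $W_1,\dots,W_s=Y$, such that:*

*(i) $X_i$ has no parents and is the only parent of $Z_i$ and of $L_i$. All entries in the tables of these variables equal $1/2$.*

*(ii) $W_j$ has at most three parents, taken from $Z$, $L$ and $W_1,\dots,W_{j-1}$. Given its parents, it equals a specified Boolean function of them with probability $1-\delta$.*

Write $\mathbf 1$ and $\mathbf 0$ for the regimes that give all and none of the drugs. The PDE relative to $Z$ is

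$$
\mathrm{PDE}=E[Y\{x=\mathbf 1,Z(x=\mathbf 0)\}]-E[Y(x=\mathbf 0)].
$$

Under the NPSEM for $G$ we have $Y(\mathbf 1,z)\perp\!\!\!\perp Z(\mathbf 0)$ whatever the tables, so the mediation formula applies. It gives $\mathrm{PDE}=0$, because $X$ is independent of $(Z,Y)$ under $f$.

Let $\mathcal I(G,f)$ be the set of values of the PDE over all laws satisfying (1). Given $f$, both (1) and the PDE are linear in the law of the counterfactuals. Hence $\mathcal I(G,f)$ is a closed interval, whose endpoints are the sharp bounds. It contains $0$, the value under $P_0$.

### 2.3 A lower bound for computing the sharp bounds

Throughout we fix a rational $\varepsilon\in(0,1/2)$ and put $\delta=\varepsilon/1000$.

**Theorem 2** *Given a $\delta$-mediation network for which one of the following holds, it is EXP-complete, under polynomial-time reductions, to decide which:*

*(a) $\mathcal I(G,f)\subseteq[-\varepsilon,\varepsilon]$;*

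*(b) $\mathcal I(G,f)\supseteq[0,1-\varepsilon]$.*

The proof is given in Section 4. We say that an algorithm *gives valid bounds* if it always returns an interval containing $\mathcal I(G,f)$.

**Corollary 3** *There is a $c>0$ with the following property. Every deterministic algorithm that gives valid bounds for $\delta$-mediation networks with $M$ nodes in time $O(2^{M^c})$ returns an interval containing $[0,1-\varepsilon]$ on infinitely many networks satisfying (a).*

*Proof:* By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|\omega|})$ on words $\omega$. Theorem 2 maps all sufficiently long words to networks with $M\le|\omega|^b$ nodes, for some constant $b$. Take $c=1/(2b)$. The algorithm's interval contains $[0,1-\varepsilon]$ in every instance of (b). If it did so in only finitely many instances of (a), we could list those exceptions and decide the language in time $O(2^{|\omega|})$. $\square$

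The sharp upper bound lies in $[0,1]$, so the guess $1/2$ has error at most $1/2$. Since $\varepsilon$ is arbitrary, no deterministic polynomial-time algorithm guarantees a smaller constant error on all mediation networks.

## 3 A Representation of the Sharp Bounds

### 3.1 The cross-world pair

Let $\xi=(Z(\mathbf 0),L(\mathbf 1))$, with generic value $(z,l)\in\{0,1\}^{2n}$. For $x\in\{0,1\}^n$, let $\xi_x$ be the vector whose $i$th entry is $z_i$ if $x_i=0$ and $l_i$ if $x_i=1$. Thus $\xi_x$ is the part of $\xi$ seen in a subject given the regime $x$.

Let $\mathcal P_n$ be the set of laws for $\xi$ under which every $\xi_x$ is uniform. It contains the uniform law $\mu$.

**Lemma 4** *In a mediation network, the laws of $\xi$ allowed by (1) are exactly those in $\mathcal P_n$.*

*Proof:* If $v$ has exposure part $x$, the entries of $\xi$ that appear in (1) are exactly those of $\xi_x$. Hence (1) makes $\xi_x$ uniform. Conversely, draw $\xi$ from $\rho\in\mathcal P_n$, and independently draw all other one-step-ahead counterfactuals as under $P_0$. Then (1) holds for every $v$. $\square$

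The next lemma lets the response compute any efficiently computable function of $(Z,L)$, despite the noise in the $W_j$. It is proved in the Appendix.

**Lemma 5** *Given a Boolean circuit with $s_0$ gates that decides membership of $A\subseteq\{0,1\}^{2n}$, one can construct in polynomial time a $\delta$-mediation network with $3n+O\{s_0\log^4(s_0/\delta)\}$ nodes such that*

$$
\Pr\{Y(z,l)=I_A(z,l)\text{ for all }z,l\}\ge 1-24\delta
$$

*under every law for which (1), restricted to the variables $W_j$, holds.*

In this network $Y\{\mathbf 1,Z(\mathbf 0)\}$ is $Y(z,l)$ evaluated at $\xi$. Likewise $Y(x=\mathbf 0)$ is $Y(z,l)$ evaluated at $(Z(\mathbf 0),L(\mathbf 0))$, which is uniform by (1). Consequently, if (1) holds and $\xi$ has law $\rho$, then

$$
\big|\,\mathrm{PDE}-\{\rho(A)-\mu(A)\}\,\big|\le 48\delta. \tag{2}
$$

It therefore suffices to study

$$
\beta(A)=\max_{\rho\in\mathcal P_n}\rho(A).
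$$

### 3.2 Single-world sums and no-signalling kernels

Call $g$ a *single-world sum* if $g(\xi)=\sum_x\phi_x(\xi_x)$ for some real functions $\phi_x$. Such a $g$ has the same expectation $E_\mu g$ under every law in $\mathcal P_n$, and we call this its mean.

We use the coordinates $(z,d)$, where $d=z\oplus l$ and $\oplus$ is addition modulo 2. The $i$th entry of $\xi_x$ is then $z_i\oplus x_id_i$. We write $|z|$ for the number of ones in $z$.

A kernel $\kappa(z_1,\dots,z_n\mid d_1,\dots,d_n)$ is *no-signalling* if, for every set $B$ of indices, the marginal law of $z_B$ depends on $d$ only through $d_B$. We use the same term when the coordinates take more than two values.

**Lemma 6**

*(a) $\beta(A)$ is the smallest mean of a single-world sum $g$ with $g\ge I_A$.*

*(b) If $g\ge0$ is a single-world sum with mean $\lambda>0$, then $\kappa(z\mid d)=g(z,d)/(2^n\lambda)$ is a no-signalling kernel.*

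*(c) For non-empty $B$ and any real function $\psi$, the function $(-1)^{|z_B|}\psi(d_B)$ is a single-world sum in the coordinates $B$, with mean zero.*

*(d) A product of single-world sums in disjoint sets of coordinates is a single-world sum, and its mean is the product of their means.*

Part (b) is one direction of the duality of Fritz (2012, Theorem 4), and (c) is the Fourier transformation used by Werner and Wolf (2001). We include the short proofs.

*Proof of (a):* $\mathcal P_n$ consists of the non-negative $\rho$ such that $\sum_\xi\rho(\xi)g(\xi)=E_\mu g$ for all single-world sums $g$. The claim is linear programming duality.

*Proof of (b):* Sum a term $\phi_x(\xi_x)$ over all $z_i$ with $i\notin B$. The substitution $z_i\mapsto z_i\oplus x_id_i$ shows that the result depends only on $(z_B,d_B)$. By linearity the same holds for $g$. Taking $B=\emptyset$ shows that $\sum_z g(z,d)$ is constant in $d$, and hence equals $2^n\lambda$.

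*Proof of (c):* The function $\psi$ is a linear combination of the functions $(-1)^{x_B\cdot d_B}$, and

$$
(-1)^{|z_B|}(-1)^{x_B\cdot d_B}=(-1)^{|(\xi_x)_B|}. \tag{3}
$$

The right side is a function of $\xi_x$ with mean zero.

*Proof of (d):* Expand the product. Each term involves one regime on each of the disjoint sets, and these combine into a single regime $x$. The factors are independent under $\mu$. $\square$

In words, every upper bound on $\rho(A)$ is certified by a no-signalling kernel that is large at each point of $A$.

## 4 Networks in which the Bounds Encode a Computation

### 4.1 No-signalling proofs

We use the theorem that every language in EXP has a one-round multi-prover proof with a polynomial-time verifier, perfect completeness, and soundness against no-signalling provers. After padding all strings to a common length, it reads as follows.

**Theorem 7 (Kalai, Raz and Rothblum, 2014)** *Let $\mathcal L\in\mathrm{EXP}$. From a word $\omega$ one can compute in polynomial time Boolean circuits for questions $q_1(r),\dots,q_k(r)$ and a decision $D(r,\alpha_1,\dots,\alpha_k)\in\{0,1\}$, where the seed $r$, the questions $q_j(r)$ and the answers $\alpha_j$ lie in $\{0,1\}^\ell$, such that:*

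*(i) If $\omega\in\mathcal L$, there are functions $\pi_1,\dots,\pi_k$ with $D\{r,\pi_1(q_1(r)),\dots,\pi_k(q_k(r))\}=1$ for all $r$.*

*(ii) If $\omega\notin\mathcal L$, then $\Pr\{D(r,\alpha)=1\}\le1/2$ whenever $r$ is uniform and $\alpha\sim\sigma(\cdot\mid q_1(r),\dots,q_k(r))$ for a no-signalling kernel $\sigma$.*

### 4.2 Construction of the set $A$

Write $D$ as a circuit of NAND gates. Its input wires carry answer bits, bits of $r$, or constants. We call the last two kinds *public*, and write $a(r)$ for the value of a public wire $a$. We may assume that the output wire $o$ is a gate. We may also assume that the two inputs of each gate are different wires, since a repeated input can be replaced by a new constant wire equal to 1.

**Cells and equations.** Each wire $a$ has two *cells* $a^1,a^2$, called its shares. Each gate $c$ has eight further cells $p_c^{ij},e_c^{ij}$, for $i,j\in\{1,2\}$. Given a seed $r$, consider the following equations modulo 2:

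$$
\begin{aligned}
a^2&=a^1+a(r) &&\text{for each public wire }a, &&(4)\\
e_c^{ij}&=a^ib^j+p_c^{ij} &&\text{for each gate }c\text{ with inputs }a,b\text{, and all }i,j, &&(5)\\
c^1&=\textstyle\sum_{i,j}p_c^{ij} &&\text{for each gate }c, &&(6)\\
c^2&=1+\textstyle\sum_{i,j}e_c^{ij} &&\text{for each gate }c, &&(7)\\
o^2&=o^1+1. && &&(8)
\end{aligned}
$$

Equations (5)–(7) imply $c^1+c^2=1+(a^1+a^2)(b^1+b^2)$. Thus if (4)–(7) hold, the sums of the shares form a correct evaluation of $D$, and (8) says that it accepts. Let $N$ be the number of cells and $T$ the number of equations.

**Addresses.** For a seed $r$, give each cell $y$ a non-zero address in $\{0,1\}^{\ell+1}$:

$$
\mathrm{ad}_y(r)=\begin{cases}(1,q_j(r))&\text{if }y\text{ is a share of a bit of }\alpha_j,\\ (1,r)&\text{otherwise.}\end{cases}
$$

Put $n=N(\ell+1)$, and divide the indices $1,\dots,n$ into blocks $B_y$ of size $\ell+1$, one for each cell. A point $(z,d)$ assigns to the cell $y$ the address $d_{B_y}$ and the value $\mathrm{val}_y(z)=|z_{B_y}|\bmod 2$.

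For an equation $t$ and a seed $r$, let $d(t,r)$ equal $\mathrm{ad}_y(r)$ on the block of each cell $y$ that occurs in $t$, and zero on all other blocks. Define

$$
A=\{(z,d):\text{ for some }(t,r),\ d=d(t,r)\text{ and the values }\mathrm{val}_y(z)\text{ satisfy }t\text{ with seed }r\}.
$$

The vector $d(t,r)$ determines $t$, because different equations involve different sets of cells. It also determines $r$, because the cell on the left side of $t$ has address $(1,r)$. Hence a circuit deciding $A$ can be built in polynomial time. For $d=d(t,r)$ exactly half of all $z$ have $(z,d)\in A$, and for any other $d$ none do. In particular $\mu(A)\le1/2$.

### 4.3 The sharp bound for $A$

**Lemma 8**

*(a) If $\omega\in\mathcal L$, there is a single-world sum $g\ge I_A$ with mean $1/2$.*

*(b) If $\omega\notin\mathcal L$, then $\beta(A)\ge 1/2+1/(4T)$.*

*Proof of (a):* We construct a random bit $\tau_y(u)$ for every cell $y$ and every address $u$. A *fresh* bit is a fair bit independent of all those drawn before it.

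- Every entry whose address begins with 0 is fresh.
- If $a$ is a bit of $\alpha_j$ and $q\in\{0,1\}^\ell$, then $\tau_{a^1}(1,q)$ is fresh. We choose $\tau_{a^2}(1,q)$ so that the two sum to the corresponding bit of $\pi_j(q)$.
- For each $r$, read and write each cell $y$ at the address $\mathrm{ad}_y(r)$. Let the first shares of the public wires and all the $p_c^{ij}$ be fresh. Fill in the remaining cells from (4)–(7), taking the gates in order.

Fix $r$ and consider the entries $\tau_y(\mathrm{ad}_y(r))$. The shares of each wire sum to its value in the evaluation of $D$ on $r$ and the answers $\pi_j(q_j(r))$. This value is not random. By Theorem 7(i), equation (8) holds as well as (4)–(7).

We claim that in each equation the cells on the right side are independent fair bits. The first share of a wire is either one fresh bit or a sum of four, and different wires use disjoint sets of fresh bits. The second share differs from the first by a constant. This gives the claim for (4) and (8). It also gives the claim for (5), because $a$, $b$ and $c$ are different wires. For (6) the claim is immediate. For (7), note that given the shares of $a$ and $b$, the vector $(e_c^{ij})$ is a translate of the uniform vector $(p_c^{ij})$.

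Now define

$$
g(z,d)=\tfrac12\,E\prod_y\Big\{1+(-1)^{|z_{B_y}|}(-1)^{\tau_y(d_{B_y})}\Big\}
=2^{N-1}\Pr\{\tau_y(d_{B_y})=\mathrm{val}_y(z)\text{ for all }y\},
$$

where the expectation and probability refer to $\tau$. By Lemma 6(c) and (d), $g$ is a single-world sum with mean $1/2$, and clearly $g\ge0$.

Suppose $(z,d)\in A$, with $d=d(t,r)$. Cells outside $t$ are read at the address zero, where their entries are fresh. By the claim, the $N-1$ entries other than that on the left side of $t$ are therefore independent fair bits. They match their values $\mathrm{val}_y(z)$ with probability $2^{-(N-1)}$. When they do, the remaining entry matches too, since the entries and the values both satisfy $t$. Hence $g=1$ on $A$.

*Proof of (b):* Let $\lambda=\beta(A)$, which is at least $\mu(A)>0$. By Lemma 6(a) and (b), there is a no-signalling kernel with $\kappa(z\mid d)\ge2^{-n}/\lambda$ on $A$. Summing over $z$ shows that, under $\kappa\{\cdot\mid d(t,r)\}$, the values satisfy $t$ with probability at least $1/(2\lambda)$.

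Let $d(r)$ equal $\mathrm{ad}_y(r)$ on *every* block. It agrees with $d(t,r)$ on the blocks of the cells in $t$. Since $\kappa$ is no-signalling, $t$ holds with the same probability under $\kappa\{\cdot\mid d(r)\}$. Thus under this law all $T$ equations hold with probability at least

$$
1-T\{1-1/(2\lambda)\}. \tag{9}
$$

We now define a kernel $\sigma(\alpha\mid q_1,\dots,q_k)$. Let $d$ equal $(1,q_j)$ on the blocks of the shares of $\alpha_j$, for each $j$, and zero elsewhere. Draw $z$ from $\kappa(\cdot\mid d)$, and let each answer bit be the sum of the values of its two shares. The answer $\alpha_j$ is read from blocks on which $d$ depends only on $q_j$, so $\sigma$ is no-signalling.

When $q_j=q_j(r)$ for all $j$, this $d$ agrees with $d(r)$ on all blocks from which answers are read. The answers therefore have the same law as under $\kappa\{\cdot\mid d(r)\}$. It follows that, for every $r$, they satisfy $D(r,\alpha)=1$ with probability at least (9).

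By Theorem 7(ii), the quantity (9) is at most $1/2$. Hence $1/(2\lambda)\le1-1/(2T)$, which gives $2\lambda\ge1+1/(2T)$. $\square$

### 4.4 Widening the gap

Let $\gamma=1/(8T)$, and choose $K=O\{T^2\log(1/\varepsilon)\}$ such that $e^{-2K\gamma^2}\le\varepsilon/4$. Take $K$ disjoint copies $\xi^{(1)},\dots,\xi^{(K)}$ of the coordinates. Let $A^*$ be the event that at least $K(1/2+\gamma)$ of them lie in $A$.

**Lemma 9** *We have $\mu(A^*)\le\varepsilon/4$. If $\omega\in\mathcal L$ then $\beta(A^*)\le\varepsilon/4$. If $\omega\notin\mathcal L$ then $\beta(A^*)\ge1-\varepsilon/4$.*

*Proof:* The first claim follows from $\mu(A)\le1/2$ and Hoeffding's inequality. If $\omega\notin\mathcal L$, some $\rho\in\mathcal P_n$ has $\rho(A)\ge1/2+2\gamma$. Its $K$-fold product lies in $\mathcal P_{nK}$, and Hoeffding's inequality gives the third claim.

For the second claim we cannot assume that the copies are independent. Instead take $g$ from Lemma 8(a), put $\theta=4\gamma$, and let

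$$
g^*=e^{-\theta K(1/2+\gamma)}\prod_{j=1}^K\big\{1+(e^\theta-1)g(\xi^{(j)})\big\}.
$$

Each factor is at least 1, and is at least $e^\theta$ when $\xi^{(j)}\in A$. Hence $g^*\ge I_{A^*}$. By Lemma 6(d), $g^*$ is a single-world sum with mean

$$
\{e^{-\theta\gamma}\cosh(\theta/2)\}^K\le e^{K(\theta^2/8-\theta\gamma)}=e^{-2K\gamma^2}.
$$

Now apply Lemma 6(a). $\square$

*Proof of Theorem 2:* A network with $M$ nodes has at most $8M$ one-step-ahead counterfactuals. As in Balke and Pearl (1997), the sharp bounds are the values of two linear programs, here with at most $2^{8M}$ unknowns and $4^M$ equations. They can be computed in time $2^{O(M)}$, so the problem is in EXP.

For hardness, let $\mathcal L\in\mathrm{EXP}$. Given $\omega$, construct a circuit for $A^*$ and then the network of Lemma 5. This takes polynomial time. Note that $48\delta<\varepsilon/2$.

If $\omega\in\mathcal L$, then $\rho(A^*)$ and $\mu(A^*)$ lie in $[0,\varepsilon/4]$ for every $\rho\in\mathcal P_{nK}$. Lemma 4 and (2) then give (a).

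If $\omega\notin\mathcal L$, then by Lemmas 4 and 9 some law satisfying (1) has $\rho(A^*)-\mu(A^*)\ge1-\varepsilon/2$. By (2) its PDE is at least $1-\varepsilon$. Since $\mathcal I(G,f)$ is an interval containing 0, we obtain (b). $\square$

### 4.5 A single binary exposure

R&R consider expanded graphs in which one exposure determines several components. We may view the drugs in the same way. Add to a $\delta$-mediation network a fair binary root $X_0$, indicating assignment to the whole regimen. Make it the only parent of each $X_i$, with $f(X_i=x_0\mid X_0=x_0)=1-\delta/n$, where $n$ is the number of drugs. The density remains positive.

**Corollary 10** *Theorem 2 and Corollary 3 hold for the PDE of $X_0$ on $Y$ relative to $Z$ in these enlarged networks. Under the NPSEM this PDE is zero.*

*Proof:* Lemmas 4 and 5 hold with the same proofs. With probability at least $1-2\delta$ we have $X_i(x_0)=x_0$ for all $i$ and both values of $x_0$. On this event the individual pure direct effects of $X_0$ and of $X$ coincide. Hence (2) holds with $52\delta<\varepsilon/2$ in place of $48\delta$.

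Under any NPSEM, including $P_0$, condition on the counterfactuals of the $X_i$. Then $(Z(x_0=0),L(x_0=j))$ is uniform and independent of the one-step-ahead counterfactuals of $W$, for both $j=0$ and $j=1$. The PDE is therefore zero. The proofs of Theorem 2 and Corollary 3 now apply unchanged. $\square$

Here the $X_i$ are recanting witnesses in the sense of Avin et al. (2005). Identification under the NPSEM thus depends on the tables, whereas in Figure 1 it follows from the graph alone.

## 5 An Example in which the Bounds Fail but the Model is Hard to Refute

An important argument for the FFRCISTG model is that its assumptions can be tested. One might expect that a law which nearly agrees with the model in every experiment would nearly obey its bounds. We show that this can fail even when the agreement is exponentially close.

Let $n$ be even, and let $A$ be the set on which

$$
h(z,d)=|z|+d_1d_2+d_3d_4+\dots+d_{n-1}d_n
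$$

is odd. Let $(G,f)$ be the network of Lemma 5 for this $A$. It has $O(n\log^4n)$ nodes. Let $P_1$ be the law under which $\xi$ is uniform on $A$, while all other one-step-ahead counterfactuals are drawn independently of $\xi$, as under $P_0$.

We allow any study of independent subjects in which each subject experiences a single value of each $X_i$. Interventions may be applied to any variables, natural values may be recorded, and each choice may depend on everything observed so far.

**Theorem 11** *For this network:*

*(a) $\mathcal I(G,f)\subseteq[-48\delta,48\delta]$.*

*(b) $P_1$ gives the same conditional probability tables as $f$, but under $P_1$ the PDE is at least $1/2-48\delta-2^{-n/2}$.*

*(c) In any such study with $S$ subjects, the power against $P_1$ of a test of $P_0$ exceeds its size by at most $(S\,2^{-n-1})^{1/2}$.*

*Proof of (a):* We have $(-1)^{d_1d_2}=\frac12\sum_{x_1,x_2}(-1)^{x_1x_2+x_1d_1+x_2d_2}$. Multiplying $n/2$ such identities and using (3) gives

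$$
(-1)^h=2^{-n/2}\sum_x s_x(-1)^{|\xi_x|},\qquad s_x=(-1)^{x_1x_2+\dots+x_{n-1}x_n}. \tag{10}
$$

Hence $\rho(A)=1/2$ for every $\rho\in\mathcal P_n$, and (2) applies.

*Proof of (b):* Under $P_1$ the density of $\xi$ relative to $\mu$ is $1-(-1)^h$. Under $\mu$, every term of (10) with $x'\ne x$ has conditional mean zero given $\xi_x$. So the density of $\xi_x$ relative to the uniform law is

$$
1-2^{-n/2}s_x(-1)^{|\xi_x|}. \tag{11}
$$

As $n\ge2$, each single entry of $\xi$ is fair, and the tables are unchanged. By (11) with $x=\mathbf 0$, the pair $(Z(\mathbf 0),L(\mathbf 0))$ lies in $A$ with probability at most $(1+2^{-n/2})/2$. On the other hand, $\xi$ lies in $A$ with probability one. Lemma 5 applies to $P_1$ and gives the bound.

*Proof of (c):* We may give the investigator, for each subject, all one-step-ahead counterfactuals outside $\xi$. These have the same law under $P_0$ and $P_1$ and are independent of $\xi$. For each $i$ she learns at most one of $Z_i(0)$ and $L_i(1)$, and we may suppose that she learns exactly one.

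Given the other counterfactuals, her own randomization and the earlier subjects, each possible record is an event of the form $\{\xi_x=b\}$. By (11) its likelihood ratio is $1\pm2^{-n/2}$. Each subject therefore contributes a $\chi^2$-divergence of $2^{-n}$, and so a Kullback–Leibler divergence of at most $2^{-n}$. The chain rule and Pinsker's inequality complete the proof. $\square$

The order $2^n$ in (c) is sharp. The observable sign $s_X(-1)^{|\xi_X|}$ has mean $0$ under (1) and mean $-2^{-n/2}$ under $P_1$, so $O(2^n)$ subjects suffice to tell the two apart.

For $n=2$, the right side of (10) is the expression of Clauser et al. (1969). For large $n$ it has the same exponential growth as the expression of Mermin (1990).

## 6 Conclusion

Our results are summarized in Table 1. They show that the choice between the two models has a computational side. Dropping cross-world independence can leave the PDE determined almost exactly, yet no deterministic polynomial-time algorithm recognizes all such cases. Nor can we expect them all to have short derivations. If every network satisfying Theorem 2(a) had a polynomial-length, efficiently checkable proof that $\mathrm{PDE}<1-\varepsilon$, then EXP would equal NP.

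| Causal model | Manipulable contrasts | PDE | Approximating the PDE or its bounds |
|---|---|---|---|
| NPSEM | identified | identified | by simulation of the mediation formula |
| FFRCISTG, MCM | identified | bounded | EXP-complete |

*Table 1: The causal models associated with a mediation network.*

None of this is evidence that the NPSEM is true. It does mean that an efficient general method for the FFRCISTG model must either restrict the graph or its tables, or accept bounds that are sometimes far from sharp. We do not know whether Theorem 2 holds for a single binary mediator, or for a single binary exposure on graphs with no recanting witness.

## Appendix: Reliable Responses from Noisy Variables

In this appendix we prove Lemma 5. The method is the redundancy of von Neumann (1956), applied recursively as in Aharonov and Ben-Or (2008), with dependent failures of the kind considered by Pippenger (1989). The point specific to our setting is that (1) controls the failures even when the input is a cross-world quantity.

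**Noisy runs.** Gates may compute any function of at most three arguments. A *run* of a circuit is an assignment of values to its inputs and gates. A gate *fails* in the run if its value differs from its function of the values of its arguments. A random run is *$\eta$-noisy* if, for every set $F$ of gates, all gates in $F$ fail with probability at most $\eta^{|F|}$. The inputs may be random and may depend on the failures.

**One level of redundancy.** Given a circuit $C$, construct $C'$ as follows. Replace each gate by three copies, and regard each input as its own three copies. For each copy of a gate and each of its arguments, add a separate majority gate that reads the three copies of that argument and feeds the copy. Each gate of $C$ thus becomes a cluster of at most 12 gates, arranged in three disjoint branches. Finally add a majority gate on the three copies of the output. Then $C'$ has at most 13 times as many gates as $C$.

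A run of $C'$ induces a run of $C$ on the same input, by taking the majority of the copies of each gate. If at most one gate in a cluster fails, two of its branches are free of failures, and the corresponding gate of $C$ does not fail. The clusters are disjoint, and each contains at most $\binom{12}{2}=66$ pairs. Hence an $\eta$-noisy run of $C'$ induces a $66\eta^2$-noisy run of $C$. The two outputs agree unless the final majority gate fails.

**Iteration.** Put $\eta_0=8\delta\le1/132$ and $\eta_{j+1}=66\eta_j^2$. Then $\eta_{j+1}\le\eta_j/2$ and $66\eta_j\le2^{-2^j}$. Apply the construction $J=\lceil\log_2\log_2(s_0/\eta_0)\rceil$ times to the circuit for $A$. The result $C^*$ has at most $13^Js_0=O\{s_0\log^4(s_0/\delta)\}$ gates. In any $\eta_0$-noisy run of $C^*$, the output differs from $I_A$ of the input with probability at most

$$
\sum_{j<J}\eta_j+s_0\eta_J\le3\eta_0=24\delta. \tag{12}
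$$

*Proof of Lemma 5:* Let the $W_j$ be the gates of $C^*$, with inputs $(Z,L)$ and output $Y$. Let $\zeta$ be any random element of $\{0,1\}^{2n}$, possibly depending on all the counterfactuals. The variables $W_j(z,l)$, evaluated at $(z,l)=\zeta$, form a random run of $C^*$.

Suppose that all gates in $F$ fail in this run. Then, for some assignment of values to the at most $3|F|$ parents of these gates, every counterfactual $W_j(pa_j)$ with $j\in F$ differs from its gate function. Each fixed assignment extends to a single vector $v$, so by (1) this event has probability $\delta^{|F|}$ for that assignment. There are at most $8^{|F|}$ assignments. The run is therefore $8\delta$-noisy, and (12) applies.

To finish, take $\zeta$ to be the first point $(z,l)$ at which $Y(z,l)\ne I_A(z,l)$, or a fixed point if there is none. $\square$
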